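# Trading Dimension for Conditioning in $k$-Sparse Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

OKRidge certifies solutions of $k$-sparse ridge regression using the smallest eigenvalue of the Gram matrix. On well-conditioned benchmarks, its running time grows slowly with the number of features $p$. We ask whether good conditioning alone can keep the search tree independent of $p$. For perspective bounds with variable branching it cannot, even at condition number 2. For a different search it can. We give a deterministic algorithm that reaches relative gap $\epsilon$ with exactly the prescribed sparsity budget, for every response and every design of condition number $\kappa$. It uses $(\kappa/\epsilon)^{O(k)}$ nodes and $(\kappa/\epsilon)^{O(k)}p^2\log p$ operations. Under Gap-ETH, the exponent is optimal up to a constant factor. The main tool is a beam search that lists small feature clusters into which every sparse vector approximately decouples. The method extends to restricted eigenvalues, and it finds the exact optimum in fixed-parameter time under Gaussian noise.

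## 1 Introduction

We study the NP-hard [2] problem

$$\min_\beta\ \|y-X\beta\|^2+\lambda_2\|\beta\|^2\quad\text{subject to}\quad\|\beta\|_0\le k,\tag{1}$$

where $X\in\mathbb R^{n\times p}$ and $\|\cdot\|$ is the Euclidean norm. Liu, Rosen, Zhong and Rudin [1] solve it with OKRidge, a branch-and-bound method whose perspective bound is strengthened by $\lambda_{\min}(X^\top X)$. On their well-conditioned benchmarks, thousands of features take seconds. They also note that recomputing this eigenvalue at each node would tighten the bound. Their work suggests a question: **can the condition number replace $p$ in the $p^k$ cost of exhaustive search?**

Existing guarantees do not settle this. On well-conditioned designs, greedy methods and beam search achieve a constant fraction of the optimal gain [1, 3, 4]. Thresholding methods match the optimal loss, but use $O(\kappa k)$ features [5], and polynomial-time methods conditionally need nearly that overhead [6]. To our knowledge, the published methods that get arbitrarily close with $k$ features either take $p^{\Omega(k)}$ time in the worst case or need combinatorial or low-rank structure in the design. Appendix A reviews this work.

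We answer the question positively, with four contributions.

(1) We reach relative gap $\epsilon$ in $(\kappa/\epsilon)^{O(k)}p^2\log p$ operations, with a tree whose size does not depend on $p$ (Theorem 3.3). For fixed $\kappa$ and $\epsilon$, this is polynomial up to $k=O(\log p)$.

(2) We show that every $k$-sparse vector splits into nearly non-interacting clusters from one short list that depends only on the design (Theorem 3.1). Restricted eigenvalues of order about $k^2$ suffice, so the method also applies when $p\gg n$.

(3) Under Gaussian noise we compute the exact best subset in fixed-parameter time, for every sparse signal and every noise level (Theorem 3.5).

(4) We show that perspective bounds with variable branching cannot give such a tree, and that our running time has the right form (Theorems 4.1 and 4.2).

## 2 Preliminary: Gains and Restricted Eigenvalues

Let $A=X^\top X+\lambda_2I$ and $b=X^\top y$. Up to the constant $\|y\|^2$, the objective in (1) is

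$$L(\beta)=\beta^\top A\beta-2b^\top\beta .$$

We write $x_S$ for $x$ with its entries outside $S$ set to zero. The *ridge fit* on $S$ is the minimizer $u$ of $L$ among vectors supported in $S$. Its *gain* is $f(S)=-L(u)=u^\top Au$. Let $\beta^*$ solve (1), and let $\mathrm{OPT}=-L(\beta^*)$. A set $\hat S$ with $|\hat S|\le k$ has *relative gap* at most $\epsilon$ if $\mathrm{OPT}\le(1+\epsilon)f(\hat S)$. This is the gap used in [1].

After rescaling $L$, we assume that we know $s\ge k$ and $\kappa\ge1$ such that

$$v^\top Av\le\|v\|^2\ \text{ if }\|v\|_0\le s,\qquad v^\top Av\ge\|v\|^2/\kappa\ \text{ if }\|v\|_0\le k.\tag{2}$$

If $\kappa$ bounds the ordinary condition number of $A$, we scale so that $I/\kappa\preceq A\preceq I$. Then (2) holds for every $s$, including $s>p$. Running times count arithmetic operations and comparisons once $A$, $b$ and $\kappa$ are given.

Selecting a set $F$ with $|F|\le k$ leaves a *reduced instance* on the other features, with budget $k-|F|$ and loss

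$$L^F(v)=f(F)+\min_{\operatorname{supp}w\subseteq F}L(w+v).$$

Its matrix is the Schur complement $A^F$, and the gain of a set $R$ is $f(F\cup R)-f(F)$.

**Lemma 2.1.** *The matrix $A^F$ is positive semidefinite and satisfies (2) with budget $k-|F|$. If $F\subseteq\operatorname{supp}\beta^*$, then $x=\beta^*-\beta^*_F$ solves the reduced instance, and its optimal gain is $\mathrm{OPT}-f(F)\le\|x\|^2$.*

*Proof.* We have $v^\top A^Fv=\min_w(w+v)^\top A(w+v)$, which lies between $0$ and $v^\top Av$. If $\|v\|_0\le k-|F|$, then $w+v$ is $k$-sparse. This gives the lower bound in (2), and also $L^F(v)\ge f(F)-\mathrm{OPT}$. The vector $x$ attains equality, so the optimal gain equals $x^\top A^Fx\le\|x\|^2$. ∎

## 3 Methodology

Each node of our tree is a selected set $F$, and it is processed in three steps. A beam search lists clusters of features. A greedy pass extracts short candidate sets from this list. We then branch on subsets of the candidate sets. Proofs are in Appendix B.

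Fix $\epsilon\in(0,1/2]$ and set

$$K=\lceil10\kappa/\epsilon\rceil,\qquad G=7K,\qquad N=K^3,\qquad r=\lceil8G^4k^2/s\rceil .$$

We assume $s\ge Kk$. For the ordinary condition number, we take $s$ large enough that $r=1$.

### 3.1 Beam Search for Clusters

The beam search in [1] ranks partial solutions by their loss. This can miss features that are useful only together. Our search ignores $y$ and ranks partial solutions by how strongly their features interact.

Let $W=2G^2k$ and $B=(700G^6)^k$. A *state* is a nonzero integer vector $u$ with $\|u\|^2\le W$. Its *level* is $\|u\|_0$. Define

$$c(u)=\prod_{j\in\operatorname{supp}u}4u_j^2 .$$

If $r<k$, we run the following search separately for every *seed* set of $r$ features.

1. At level $r$, give every state whose support is the seed the score $w(u)=1/c(u)$.
2. At each level, retain the states with score at least $1/B$.
3. For each retained $u$ below level $k$, let $J(u)$ contain the $s$ indices outside $\operatorname{supp}u$ with the largest $|(Au)_j|$, or all such indices if there are fewer. To each state $u+ae_j$ with $j\in J(u)$ and $a\ne0$, pass the score
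$$w(u)\cdot\frac{(Au)_j^2}{\|u\|^2}\cdot\frac1{4a^2}.$$
Scores received by the same state are added.

Let $\mathcal C$ consist of all subsets of supports of retained states, together with all sets of size at most $\min(r,k)$.

**Theorem 3.1.** *The family $\mathcal C$ has $K^{O(k)}p^r$ members and is computed in $K^{O(k)}p^{r+1}\log p$ operations. The support of every $k$-sparse vector $x$ has a partition into sets $C_1,\dots,C_m\in\mathcal C$ such that*

$$\Big|x^\top Ax-\sum_a x_{C_a}^\top Ax_{C_a}\Big|\le\|x\|^2/K.\tag{3}$$

Adding the scores is important. A dense cluster may be unlikely along each order of insertion, but it has many such orders. Summing over them avoids a factor $k^{O(k)}$.

The proof uses only $A\succeq0$ and the first half of (2), and it holds for any integer $K\ge2$. By (3), the extreme eigenvalues of the blocks $A_{CC}$, $C\in\mathcal C$, are within $1/K$ of the extreme $k$-sparse eigenvalues of $A$. Hence sparse PCA can be solved to additive error $\epsilon\|A\|$, with a $k$-sparse output, in $(1/\epsilon)^{O(k)}p^2\log p$ operations.

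### 3.2 Bounding with Disjoint Substitutes

Enumerating one member of $\mathcal C$ for each cluster of $\beta^*$ could still cost $p^k$. Instead, we collect several disjoint substitutes for each cluster.

A *profile* is a list of positive integers, called *slots*. It contains $k$ copies of each of $1,\dots,N$, followed by at most $k/N$ further slots whose sum is at most $k$. For each profile we build a *candidate set* $T$, starting from $T=\emptyset$. For each slot $\ell$, we repeat the following step $K$ times:

> Choose $D\in\mathcal C$ of largest gain subject to $|D|\le\ell$ and $D\cap T=\emptyset$, and add $D$ to $T$.

The empty set is allowed. Thus $|T|\le K(N^2+1)k$.

**Theorem 3.2.** *Let $x$ be an optimal solution. For some profile, the candidate set $T$ satisfies at least one of the following:*

*(i) some $R\subseteq T$ with $|R|\le k$ has $f(R)\ge(1-\epsilon/2)\,\mathrm{OPT}$;*

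*(ii) $\|x_T\|^2>\|x\|^2/K^2$.*

If $T$ misses most of $x$, then every substitute is about as good as the cluster it replaces. Because the substitutes are disjoint, a random choice of one per cluster has little interaction.

### 3.3 Branching

The root is $F=\emptyset$. At a node of depth less than $N$ with $|F|<k$, we apply Sections 3.1 and 3.2 to the reduced instance, with $k-|F|$ in place of $k$. We create a child $F\cup R$ for every profile and every $R\subseteq T$ with $|F|+|R|\le k$. The output is the node of largest gain.

### 3.4 Provable Guarantees

**Theorem 3.3.** *Under (2), the algorithm returns at most $k$ features with relative gap at most $\epsilon$. It visits $(\kappa/\epsilon)^{O(k)}$ nodes and uses $(\kappa/\epsilon)^{O(k)}p^{r+1}\log p$ operations. In particular, if $\kappa$ bounds the ordinary condition number, the cost is*

$$(\kappa/\epsilon)^{O(k)}\,p^2\log p .$$

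For fixed $\kappa$ and $\epsilon$, the exponent of $p$ is $O(1+k^2/s)$. For example, suppose the rows of $X$ are Gaussian with a well-conditioned covariance. Then $n=O(s\log p)$ samples give (2) with high probability [7]. So $O(k^2\log p)$ samples suffice for $r=1$.

When the fit is very good, a gap relative to $\mathrm{OPT}$ is weak. The next result gives a stronger error bound. It uses the dense ridge solution $\hat\gamma=A^{-1}b$, from which OKRidge computes its fast bound.

**Corollary 3.4.** *Suppose $I/\kappa\preceq A\preceq I$, and let $\beta^0$ keep the $k$ largest entries of $\hat\gamma$ in absolute value. With $(\kappa/\epsilon)^{O(k)}p^2\log p+O(p^3)$ operations, we can find a $k$-sparse $\hat\beta$ such that*

$$L(\hat\beta)-L(\beta^*)\le\epsilon\|\beta^*-\beta^0\|^2\le4\kappa\epsilon\,\big(L(\beta^*)-L(\hat\gamma)\big).\tag{4}$$

*Replacing $\epsilon$ by $\epsilon/(4\kappa)$ gives a $(1+\epsilon)$-approximation to the objective in (1).*

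Noise separates the best support from its competitors, which turns (4) into an exact algorithm.

**Theorem 3.5.** *Let $\lambda_2=0$, and let $X^\top X$ have condition number at most $\kappa$. Suppose $y=X\beta^\circ+\sigma\xi$, where $\|\beta^\circ\|_0\le k$, $\sigma>0$ and $\xi\sim\mathcal N(0,I)$. For $\delta\in(0,1/2]$, the exact solution of (1) can be computed with probability at least $1-\delta$ in $(k\kappa/\delta)^{O(k)}p^3$ operations.*

## 4 Lower Bounds

### 4.1 How Large Perspective Trees Must Be

Consider a node of a tree that branches on indicators $z_j\in\{0,1\}$. Delete the features fixed to zero, and choose $d\ge0$ with $A-\operatorname{diag}(d)\succeq0$ on the remaining features. The resulting *perspective bound* is

$$\min_{\beta,z}\ L(\beta)+\sum_jd_j\beta_j^2\Big(\frac1{z_j}-1\Big)\quad\text{subject to}\quad z\in[0,1]^p,\ \ \sum_jz_j\le k,\tag{5}$$

with the branching decisions imposed. Both bounds in [1] are at most (5) with a constant vector $d$. Recomputing the eigenvalue at each node, or optimizing $d$ as in [8], also gives a bound of the form (5).

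**Theorem 4.1.** *Let $p\ge4k$ and $t=\lfloor(1-4\epsilon)k\rfloor\ge1$. Take $A=2I-\mathbf1\mathbf1^\top/p$, which has condition number 2, and $b=\mathbf1$. Every variable-branching tree that certifies relative gap $\epsilon$ using perspective bounds has at least $(p/(4k))^t$ leaves.*

### 4.2 How Fast Any Algorithm Can Be

We assume the randomized Gap Exponential Time Hypothesis (Gap-ETH), as in [9].

**Theorem 4.2.** *Under Gap-ETH, for any computable function $g$, no algorithm achieves relative gap $\epsilon$ in any of the following times, with $\kappa$ the ordinary condition number:*

*(a) $g(k)\,(1/\epsilon)^{o(k)}\operatorname{poly}(n,p)$, even for $\kappa\le2$;*

*(b) $2^{o(k)}\operatorname{poly}(n,p)$, even for $\kappa\le2$ and a sufficiently small constant $\epsilon$;*

*(c) $g(k)\,\kappa^{o(k)}\operatorname{poly}(n,p)$, even for $\epsilon=1/4$.*

**Limitations.** These are worst-case results. The constants in the exponents are large, and we do not propose the algorithm as a practical replacement for OKRidge. The bounds say little about badly conditioned designs, such as many monomial libraries for dynamical systems. When $s<p$, condition (2) is assumed rather than verified. We do not prove that the exponent $k^2/s$ is optimal.

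## 5 Conclusion

Once a relative gap is allowed, the condition number can replace the dimension in the exponential cost of sparse ridge regression. Perspective bounds with variable branching cannot achieve this. A search over clusters and their disjoint substitutes does, with an exponent that is optimal up to a constant under Gap-ETH.

## References

[1] J. Liu, S. Rosen, C. Zhong, C. Rudin. OKRidge: Scalable optimal k-sparse ridge regression. NeurIPS, 2023.

[2] B. K. Natarajan. Sparse approximate solutions to linear systems. SIAM J. Comput., 1995.

[3] A. Das, D. Kempe. Submodular meets spectral. ICML, 2011.

[4] E. Elenberg, R. Khanna, A. Dimakis, S. Negahban. Restricted strong convexity implies weak submodularity. Ann. Statist., 2018.

[5] K. Axiotis, M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. JMLR, 2021.

[6] H. Lin, V. Mirrokni, D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588.

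[7] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. Constr. Approx., 2008.

[8] H. Dong, K. Chen, J. Linderoth. Regularization vs. relaxation. arXiv:1510.06083.

[9] P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum k-coverage, unique set cover and related problems. arXiv:1910.11850.

[10] S. Har-Peled, P. Indyk, S. Mahabadi. Approximate sparse linear regression. ICALP, 2018.

[11] J. Cardinal, A. Ooms. Sparse regression via range counting. arXiv:1908.00351.

[12] A. Das, D. Kempe. Algorithms for subset selection in linear regression. STOC, 2008.

[13] A. Del Pia, S. Dey, R. Weismantel. Subset selection in sparse matrices. SIAM J. Optim., 2020.

[14] S. Yi, Y. Li. Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738.

[15] G. Chandrasekaran, R. Meka, K. Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211.

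[16] G. Iakovidis, A. Pensia. Fast algorithms for sparse PCA and robust sparse estimation. arXiv:2609.09701.

[17] Y. Ding, D. Kunisky, A. Wein, A. Bandeira. Subexponential-time algorithms for sparse PCA. Found. Comput. Math., 2024.

[18] L. Cai, S. M. Chan, S. O. Chan. Random separation. IWPEC, 2006.

[19] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. J. ACM, 1999.

[20] M. Elad, I. Yavneh. A plurality of sparse representations is better than the sparsest one alone. IEEE Trans. Inf. Theory, 2009.

[21] D. Marx. Parameterized complexity and approximation algorithms. Comput. J., 2008.

[22] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. SIAM J. Comput., 2006.

[23] V. Chernozhukov, D. Chetverikov, K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. Probab. Theory Relat. Fields, 2015.

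[24] R. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. Math. Program., 1974.

[25] J. Chen, X. Huang, I. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. J. Comput. Syst. Sci., 2006.

## Appendix A: Related Work

**Approximation with $k$ features.** The geometric algorithms of [10, 11] lower the exponent of exhaustive search to about $k-1$. Faster methods exploit covariance matrices of bounded bandwidth or tree structure [12], sparse designs [13], or low rank [14]. Our matrices may be dense and of full rank. The algorithm of [15] allows ill-conditioned designs, but it controls prediction error for a random planted support.

**Sparse PCA.** Iakovidis and Pensia [16] give worst-case fixed-parameter guarantees for sparse PCA, including a method whose output may exceed the target sparsity. Ding et al. [17] enumerate small seed sets to obtain time $\exp(\tilde O(k^2/n))$ in spiked random models. Our exponent $k^2/s$ has the same form, under a deterministic hypothesis.

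**Techniques.** One could threshold the entries of $A$ at $\epsilon/(\kappa k)$ and apply random separation [18] to the resulting graph. That graph has degree polynomial in $k$, so this route carries a factor $k^{O(k)}$, which is no better than enumeration when $p=\operatorname{poly}(k)$. Theorem 3.1 avoids this factor.

Our peeling argument adapts region growing [19], and weighting features by correlation resembles randomized matching pursuit [20]. The alternative in Theorem 3.2 follows a pattern familiar from parameterized partial vertex cover [21]. Its averaging step is in the style of Maurey's method. Theorem 3.5 combines the winner-gap argument of [22] with Gaussian anti-concentration as in [23]. Theorem 4.1 uses symmetry as in [24].

## Appendix B: Derivations and Proofs

### B.1 Proof of Theorem 3.1

*Step 1: Width and cost.* Since $A\succeq0$, Cauchy–Schwarz and (2) give $|v^\top Au|\le\|v\|\|u\|$ for $s$-sparse $u$ and $v$. Taking $v=(Au)_{J(u)}$ gives

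$$\sum_{j\in J(u)}(Au)_j^2\le\|u\|^2.\tag{6}$$

Also, $\sum_{a\ne0}1/(4a^2)=\pi^2/12<1$. Hence the total score is at most 1 at level $r$, and it never increases. At most $B$ states are retained per level and seed.

A state at level $t\le k$ satisfies

$$c(u)\le(4W/t)^t\le(4W/k)^k=(8G^2)^k.\tag{7}$$

The first inequality is AM–GM. The second holds because $(4W/t)^t$ increases for $t\le4W/e$. Since $(8G^2)^k\le B$, all initial states are retained.

Each retained state has at most $2p\sqrt W$ successors, and equal successors can be merged by sorting. One seed therefore costs $K^{O(k)}p\log p$ operations and contributes at most $kB2^k$ sets. There are at most $p^r$ seeds, which gives the stated bounds.

*Step 2: The list contains a closed set.* Let $v$ be a state with support $Z$, where $|Z|\le k$. Call a nonempty set $R\subseteq Z$ *closed* if

$$|v_R^\top Av_{Z\setminus R}|\le\|v_R\|^2/G.$$

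We claim that $\mathcal C$ contains a closed set. The set $Z$ is closed, so we may assume $|Z|>r$. Suppose the claim fails, and consider the search from a seed contained in $Z$.

Let $u=v_R$ be retained at level $t\ge r$. Then $R\in\mathcal C$, so $R$ is not closed. In particular $R\ne Z$, and

$$\sum_{j\in Z\setminus R}|(Au)_j|\,|v_j|>\|u\|^2/G.$$

By (6), every index outside $R\cup J(u)$ has $|(Au)_j|\le\|u\|/\sqrt s$. These indices contribute at most

$$\|u\|\,\|v\|_1/\sqrt s\le\|u\|\sqrt{kW/s}\le\|u\|^2/(2G).$$

The last inequality uses $\|u\|^2\ge t\ge r\ge4G^2kW/s$. Applying Cauchy–Schwarz to the remaining indices gives

$$\sum_{j\in J(u)\cap Z}\frac{(Au)_j^2}{\|u\|^2}\ \ge\ \frac{\|u\|^2}{4G^2W}\ \ge\ \frac{t}{8G^4k}=:q_t.\tag{8}$$

Let $P_t$ be the sum of $w(v_R)c(v_R)$ over the retained states $v_R$ at level $t$. Then $P_r=1$. In a step from $v_R$ to $v_{R\cup\{j\}}$, the factor $1/(4v_j^2)$ in the score cancels the growth of $c$. By (8), the corresponding sum at level $t+1$ is at least $q_tP_t$ before pruning.

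Pruning discards at most $2^k$ states of the form $v_R$. By (7), it reduces the sum by at most

$$\frac{(16G^2)^k}{B}\le(16eG^4)^{-k}\le\frac{k!}{(16G^4k)^k}=\prod_{i=1}^k\frac{q_i}2 .$$

Every $q_i/2$ is at most 1, so induction gives $P_t\ge\prod_{i=r}^{t-1}(q_i/2)>0$ for all $t\le|Z|$. Thus $v$ itself is retained. Then the closed set $Z$ lies in $\mathcal C$, a contradiction.

*Step 3: Peeling.* Let $x\ne0$ have support $S$, and scale it so that $\|x\|^2=G^2k$. Round each entry away from zero to obtain an integer vector $v$ with the same support. Then

$$\|v-x\|\le\sqrt k,\qquad\|v\|^2\le(G+1)^2k\le W.$$

Use Step 2 to remove a closed set $C_1\in\mathcal C$, and repeat on the remaining part of $v$. This partitions $S$ into $C_1,\dots,C_m$.

Let $\tilde A$ be the block-diagonal part of $A_{SS}$ for this partition, and let $E=A_{SS}-\tilde A$. Both $A_{SS}$ and $\tilde A$ lie between $0$ and $I$, so $\|E\|\le1$. Each $C_a$ was closed relative to the union of the later sets. Therefore

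$$|v^\top Ev|\le\frac2G\sum_a\|v_{C_a}\|^2\le4Gk.$$

Moreover,

$$|x^\top Ex-v^\top Ev|\le\|x-v\|\,\|x+v\|\le(2G+1)k\le3Gk.$$

Together these give $|x^\top Ex|\le7Gk=\|x\|^2/K$. ∎

### B.2 Proof of Theorem 3.2

If $x=0$, then (i) holds with $R=\emptyset$. Otherwise, take the partition $C_1,\dots,C_m$ of $S=\operatorname{supp}x$ from Theorem 3.1, with $\tilde A$ and $E$ as above. At most $k/N$ parts have size greater than $N$. Hence some profile has a distinct slot of size $|C_a|$ for each $a$. Let $T$ be its candidate set. Suppose (ii) fails, so that $d=x_T$ satisfies $\|d\|\le\|x\|/K$.

*Step 1: The clusters keep their gain outside $T$.* Optimality gives $b_S=(Ax)_S$ and $\mathrm{OPT}=x^\top Ax\ge\|x\|^2/\kappa$. Evaluating the loss at $x_{C_a\setminus T}$ gives

$$\begin{aligned}\sum_af(C_a\setminus T)&\ge2x^\top A(x-d)-(x-d)^\top\tilde A(x-d)\\&=x^\top Ax+x^\top Ex-2x^\top Ed-d^\top\tilde Ad\\&\ge\mathrm{OPT}-\Big(\frac1K+\frac2K+\frac1{K^2}\Big)\|x\|^2\\&\ge(1-4\kappa/K)\,\mathrm{OPT}.\end{aligned}$$

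Let $D_{a,1},\dots,D_{a,K}$ be the sets chosen for the slot of $C_a$. The family $\mathcal C$ is closed under subsets, so $C_a\setminus T$ was eligible at each of these choices. Thus

$$\Phi:=\frac1K\sum_{a,i}f(D_{a,i})\ge(1-4\kappa/K)\,\mathrm{OPT}.$$

*Step 2: Random substitutes interact weakly.* Let $u_{a,i}$ be the ridge fit on $D_{a,i}$. By (2), $\|u_{a,i}\|^2\le\kappa f(D_{a,i})$.

Choose indices $i_a\in\{1,\dots,K\}$ independently and uniformly, and let $u=\sum_au_{a,i_a}$. This vector is $k$-sparse and supported in $T$. Write $\bar u_a=\frac1K\sum_iu_{a,i}$ and $\bar u=\sum_a\bar u_a$. Independence and $A\succeq0$ give

$$\mathbb E[-L(u)]=\Phi-\sum_{a\ne a'}\bar u_a^\top A\bar u_{a'}\ge\Phi-\bar u^\top A\bar u.$$

The sets $D_{a,i}$ are pairwise disjoint and contain at most $Kk\le s$ features in total. Hence

$$\bar u^\top A\bar u\le\|\bar u\|^2=\frac1{K^2}\sum_{a,i}\|u_{a,i}\|^2\le\frac\kappa K\Phi.$$

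Some outcome therefore has gain at least

$$(1-\kappa/K)(1-4\kappa/K)\,\mathrm{OPT}\ge(1-\epsilon/2)\,\mathrm{OPT}.$$

Its support satisfies (i). ∎

### B.3 Proof of Theorem 3.3

*Step 1: Accuracy.* Let $S^*=\operatorname{supp}\beta^*$. We follow a path of nodes $F\subseteq S^*$ from the root, stopping if $F=S^*$. At each node, Lemma 2.1 lets us apply Theorem 3.2 to the reduced instance with $x=\beta^*-\beta^*_F$.

In case (i), some child has gain at least

$$f(F)+(1-\epsilon/2)(\mathrm{OPT}-f(F))\ge(1-\epsilon/2)\,\mathrm{OPT}.$$

In case (ii), we move to the child $F\cup(S^*\cap T)$. This multiplies $\|x\|^2$ by at most $1-K^{-2}$. If the path reaches depth $N=K^3$, then Lemma 2.1 gives

$$\mathrm{OPT}-f(F)\le e^{-K}\|\beta^*\|^2\le(\kappa/K)\,\mathrm{OPT}\le(\epsilon/2)\,\mathrm{OPT}.$$

So some node has gain at least $(1-\epsilon/2)\,\mathrm{OPT}\ge\mathrm{OPT}/(1+\epsilon)$.

*Step 2: Size and cost.* We use the inequality $\sum_{i\le t}\binom mi\le(em/t)^t$, valid for real $0<t\le m$.

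The further slots of a profile are determined by their partial sums. These form a subset of $\{1,\dots,k\}$ of size at most $k/N$. So each node has at most $(eN)^{k/N}$ profiles.

A node is determined by its depth, by at most $N$ profiles, and by at most $k$ positions in the concatenation of the corresponding candidate lists. The number of nodes is therefore at most

$$(N+1)\,(eN)^k\,\big(eNK(N^2+1)\big)^k=K^{O(k)}.$$

At each node, forming the Schur complement costs $O(kp^2)$. Theorem 3.1 bounds the cost of building $\mathcal C$. Each profile requires at most $K(N+1)k$ scans of $\mathcal C$, and each gain costs $O(k^3)$. The total is $K^{O(k)}p^{r+1}\log p$. ∎

### B.4 Proof of Corollary 3.4

For each of the at most $2^k$ sets $F\subseteq\operatorname{supp}\beta^0$, run the algorithm on the reduced instance. Return the ridge fit on the best support found.

Consider $F=\operatorname{supp}\beta^*\cap\operatorname{supp}\beta^0$. By Lemma 2.1, the optimal reduced gain is at most $\|\beta^*-\beta^*_F\|^2\le\|\beta^*-\beta^0\|^2$. The algorithm loses at most an $\epsilon$ fraction of it. This is the first inequality in (4).

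The vector $\beta^0$ is a nearest $k$-sparse vector to $\hat\gamma$. Hence

$$\|\beta^*-\beta^0\|^2\le4\|\beta^*-\hat\gamma\|^2\le4\kappa\big(L(\beta^*)-L(\hat\gamma)\big).$$

Finally, the objective in (1) is nonnegative at $\hat\gamma$. So $L(\beta^*)-L(\hat\gamma)$ is at most the optimal value of (1), in the same scaling. ∎

### B.5 Proof of Theorem 3.5

By scaling, assume $I/\kappa\preceq A\preceq I$ and $\sigma=1$. Then $b=A\beta^\circ+\nu$ with $\nu\sim\mathcal N(0,A)$. Set

$$\tau=\sqrt{2\ln(8p/\delta)},\qquad h=\frac{\delta}{8k\sqrt\kappa\,(\tau+1)},\qquad\epsilon=\frac{h^2}{32\kappa^2\tau^2k}.$$

We run the algorithm of Corollary 3.4 with this $\epsilon$.

*Step 1: The error is at most $h^2$.* With probability at least $1-\delta/2$, both $\|\nu\|_\infty\le\tau$ and $\|A^{-1}\nu\|_\infty\le\sqrt\kappa\,\tau$. Assume these bounds hold.

The vector $d=\beta^*-\beta^\circ$ is $2k$-sparse, and $L(\beta^*)\le L(\beta^\circ)$ gives $d^\top Ad\le2\nu^\top d$. Hence $\|d\|\le2\kappa\tau\sqrt{2k}$.

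Similarly, let $d'=\beta^0-\beta^\circ$. From $\|\beta^0-\hat\gamma\|\le\|\beta^\circ-\hat\gamma\|$ we get $\|d'\|^2\le2(A^{-1}\nu)^\top d'$. Hence $\|d'\|\le2\sqrt\kappa\,\tau\sqrt{2k}$.

Therefore $\|\beta^*-\beta^0\|^2\le32\kappa^2\tau^2k$, and (4) bounds the error by $h^2$.

*Step 2: Every other support loses more than $h^2$.* Distinct sets have gains that are distinct quadratic forms in $b$. So, almost surely, there is a unique optimal set $S^*$, and it has size $k$. Let

$$\Delta_j=\mathrm{OPT}-\max\{f(S):|S|\le k,\ j\notin S\}.$$

Then $\Delta_j>0$ exactly for $j\in S^*$.

Fix $j$ and condition on $(b_i)_{i\ne j}$. The maximum in this definition is now constant, and $b_j$ is Gaussian with variance $1/(A^{-1})_{jj}\ge1/\kappa$.

Suppose that at $b_j=t$ some optimal $\beta$ has $\beta_j>0$. At $b_j=t+a$ with $a>0$, the feasible vector $\beta+ae_j$ has gain

$$\mathrm{OPT}(t)+2a\beta_j+(2-A_{jj})a^2>\mathrm{OPT}(t)+a^2.$$

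Thus $\Delta_j(t+a)>a^2$. Let $t_+$ be the infimum of such $t$. Then $\Delta_j>0$ whenever $b_j>t_+$. Also, an optimum with $\beta_j>0$ and $\Delta_j\le h^2$ is possible only if $b_j\in[t_+,t_++h]$. The case $\beta_j<0$ is symmetric.

For a standard normal $Z$, any real $a$ and any $\ell>0$,

$$\Pr(a\le Z\le a+\ell)\le\ell(\tau+1)\Pr(Z>a)+e^{-\tau^2/2}.$$

For $a<0$, this follows because the density is below $1/2$. For $0\le a\le\tau$, it follows from the Mills ratio bound $\varphi(a)\le(a+1)\Pr(Z>a)$. For $a>\tau$, it is the Gaussian tail bound.

Apply this inequality to both signs, with $\ell\le h\sqrt\kappa$, and remove the conditioning:

$$\Pr(0<\Delta_j\le h^2)\le2h\sqrt\kappa\,(\tau+1)\Pr(\Delta_j>0)+\frac{\delta}{4p}.$$

Since $\sum_j\Pr(\Delta_j>0)=k$, the sum of these probabilities is at most $\delta/2$. Outside this event, every feasible set other than $S^*$ has gain below $\mathrm{OPT}-h^2$. By Step 1, the algorithm returns $S^*$.

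Finally, $\kappa/\epsilon$ is polynomial in $k$, $\kappa$, $1/\delta$ and $\log p$. The inequality $(\ln p)^m\le m!\,p$, used with $m=O(k)$, gives the running time. ∎

### B.6 Proof of Theorem 4.1

Every set of size $k$ is optimal, with gain $k^2/Q$, where $Q=2k-k^2/p$.

Consider a node with fewer than $t$ selected features and fewer than $q=\lfloor p/4\rfloor$ excluded features. Let $U$ be its set of free features, $u=|U|$, and let $\ell$ be its remaining budget. Then $\ell>4\epsilon k$ and $u-\ell\ge p/2$.

Set $z_j=1$ on the selected features and $z_j=\ell/u$ on $U$, and take $\beta=\theta z$. Every admissible $d$ satisfies

$$\sum_{j\in U}d_j\le\mathbf1_U^\top A\mathbf1_U=2u-u^2/p.$$

The objective in (5) is therefore at most

$$-2k\theta+\theta^2\Big[2(k-\ell)+\frac{2\ell^2}u-\frac{k^2}p+\Big(2-\frac up\Big)\ell\Big(1-\frac\ell u\Big)\Big]=-2k\theta+\theta^2\Big[Q-\frac{\ell(u-\ell)}p\Big].$$

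Minimizing over $\theta$ and using $Q\le2k$, the bound is at most

$$-\mathrm{OPT}\Big(1+\frac{\ell(u-\ell)}{2kp}\Big)<-(1+\epsilon)\,\mathrm{OPT}.$$

So the node cannot be pruned, even with an optimal incumbent. Each branching selects one feature in one child and excludes it in the other. Pascal's recurrence gives at least $\binom{q+t}t\ge(p/(4k))^t$ leaves. ∎

### B.7 Proof of Theorem 4.2

*Step 1: A graph instance.* Let $H$ be the adjacency matrix of a graph with degrees at most $d$ and independence number $\alpha$. Take $A=I+H/(3d)$ and $b=\mathbf1$. The spectrum of $A$ lies in $[2/3,4/3]$.

Up to a scaling of all gains, this is a regression instance with $\lambda_2=0$. Use a row $e_i+e_j$ for each edge and $3d-\deg(i)$ rows $e_i$ for each vertex. Put response 1 on one copy of each $e_i$, and 0 elsewhere.

Let $S$ span $e(S)$ edges, and let $P=H_{SS}/(3d)$. The entries of $P\mathbf1$ lie in $[0,1/3]$. The identity $(I+P)^{-1}=I-P+P(I+P)^{-1}P$ gives

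$$f(S)\le|S|-\mathbf1^\top P\mathbf1+\tfrac32\|P\mathbf1\|^2\le|S|-\tfrac12\mathbf1^\top P\mathbf1=|S|-\frac{e(S)}{3d}.$$

Equality holds when $e(S)=0$, and always $e(S)\ge|S|-\alpha$. Hence $\mathrm{OPT}=k$ if $\alpha\ge k$. Otherwise $\mathrm{OPT}\le k-(k-\alpha)/(3d)$.

*Step 2: Part (a).* Take $d=p$ and $\epsilon=1/(4kp)$. The returned gain decides whether $\alpha\ge k$. The assumed algorithm would do so in time $g'(k)p^{o(k)}$, which is impossible under ETH [25].

*Step 3: Part (b).* Under Gap-ETH there are constants $\eta>0$ and $\Delta$ with the following property [9]. For 3-CNF formulas with $k$ clauses and at most $\Delta$ occurrences of each variable, no $2^{o(k)}$-time algorithm distinguishes satisfiable formulas from those in which at most $(1-\eta)k$ clauses can be satisfied.

Create one vertex per literal occurrence. Join two vertices if they lie in the same clause or are contradictory. Then $p\le3k$, we may take $d=\Delta+2$, and $\alpha$ is the maximum number of simultaneously satisfiable clauses. Relative gap $\epsilon=\eta/(4d)$ distinguishes the two cases.

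*Step 4: Part (c).* We use [9, Corollary 4]. Given a set system of size $m$ in which $k$ disjoint sets cover the universe, no $g(k)m^{o(k)}$-time algorithm finds a cover by $O(k)$ sets under Gap-ETH.

Let $Z\in\{0,1\}^{n\times p}$ be the incidence matrix. Use the row $\mathbf1^\top Z/n$ with response 1, the rows of $(I-\mathbf1\mathbf1^\top/n)Z$ with response 0, and $\lambda_2=1/(4k)$. Then $\kappa\le1+8knp$. Writing $w=Z\beta$, with mean $\bar w$, we have

$$-L(\beta)=2\bar w-\bar w^2-\|w-\bar w\mathbf1\|^2-\frac{\|\beta\|^2}{4k}.$$

The indicator of the disjoint cover has gain $3/4$. If $\operatorname{supp}\beta$ leaves an element uncovered, then $\|w-\bar w\mathbf1\|^2\ge\bar w^2$, and the gain is at most $1/2$. A solution with relative gap $1/4$ has gain at least $3/5$, so it is a cover by at most $k$ sets. The assumed running time would contradict [9]. ∎
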